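# Minimax rates over weighted Besov balls when the operator has to be calibrated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $f$ from $dY_t=(f/v)\,dt+n^{-1/2}dW_t$ when $v$ is unknown and is measured by sending the constant signal through the same device, at noise level $m^{-1/2}$. We assume that $v$ is bounded above and below and that $1/v$ is $\beta$-Hölder, $0\le\beta\le1$. We use the $L^p$ risk over bounded Besov balls of smoothness $s$ and integrability $\pi\ge p$. Over the usual balls, calibration with $m\ge n$ costs nothing. Over the weighted balls, built on the primitive of $1/v^2$, the minimax rate contains the additional term
$$\big(\min(n,m)^{1+2\beta}\max(n,m)^{4\beta}\big)^{-1/(3+8\beta)}.$$
The upper and lower bounds match for all large $n$ and $m$, provided $(s,\beta)\neq(1,0)$. For $m=n$ and $\beta<1/4$, smoothness beyond $(1+6\beta)/(1-4\beta)$ therefore brings no gain. No deterministic test signal of the same energy removes the additional term, but a random one does if $\beta>0$.

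**Keywords:** minimax, Gaussian noise, weighted Besov balls, error in the operator, quadratic functional, adaptation.

**AMS Subject Classification:** Primary 62G05; Secondary 62C20, 62G20.

## 1 Introduction

Let $f$ be an unknown bounded function on $[0,1]$, seen through the process
$$dY_t=H_v(f)(t)\,dt+\frac1{\sqrt n}\,dW_t,\qquad H_v(f)=\frac fv. \tag{1}$$
Chesneau (2005) studied this model for known $v$. He showed that the rate
$$n^{-\alpha(s)},\qquad \alpha(s)=\frac{s}{1+2s},$$
can fail over the usual Besov balls when $v$ is unbounded. Under a Muckenhoupt condition, for $\pi\ge p>1$ and $s$ large enough, he recovered it over the weighted Besov balls $B^G_{s,\pi,r}(L)$ of Kerkyacharian and Picard (2004). These balls measure the smoothness of $f\circ G^{-1}$, where $G(t)=\int_0^t v^{-2}$.

The function $v$ thus has two roles. It defines the operator, and it defines the time scale on which $f$ is smooth. But the gain $1/v$ of a device usually has to be measured. The simplest method, called flat-field calibration in imaging, records the response to the constant signal:
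$$dX_t=H_v(1)(t)\,dt+\frac1{\sqrt m}\,dW'_t, \tag{2}$$
with $W'$ independent of $W$. We ask what the minimax rate becomes when both the operator and the time scale must be learnt from (1) and (2).

The literature on noisy operators suggests that nothing is lost when $m\ge n$. This is the conclusion of Efromovich and Koltchinskii (2001), Cavalier and Hengartner (2005) and Hoffmann and Reiss (2008) in their observation schemes, where the function class does not depend on the operator. In the regression model of Kerkyacharian and Picard (2004) the class does depend on $G$, but there $G$ is a distribution function and has an empirical version. In (2), each value $G(t)$ is an integrated square of the drift. When the drift has smoothness $\beta<1/4$, such functionals can only be estimated at the rate $m^{-4\beta/(1+4\beta)}$; see Bickel and Ritov (1988) and Donoho and Nussbaum (1990).

We assume throughout that $v$ is bounded above and below, that $1/v$ is $\beta$-Hölder with $0\le\beta\le1$, that $\|f\|_\infty\le L$, and that $\pi\ge p$. Put $\underline n=\min(n,m)$, $\overline n=\max(n,m)$ and
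$$\rho=n^{-\alpha(s)}+m^{-\alpha(\max(s,\beta))},\qquad \omega=\big(\underline n^{\,1+2\beta}\,\overline n^{\,4\beta}\big)^{-\frac1{3+8\beta}}. \tag{3}$$

We first show that the minimax rate over the usual balls is $\rho$, as the works above would suggest. Our main result is that the rate over the weighted balls is $\rho+\omega$, for $(s,\beta)\ne(1,0)$. For $m=n$ this reads
$$n^{-\frac{s}{1+2s}}+n^{-\frac{1+6\beta}{3+8\beta}}.$$
To our knowledge this rate is new. The term $\omega$ can dominate even when $m$ exceeds $n$ by a power of $n$.

We then give two complements. For $m\ge n$, one procedure attains the rate without knowing $s$ or $\beta$, for $s$ outside an arbitrarily short interval $(1,s_0)$. It loses no logarithm, although adaptive estimation of an integrated square does (Efromovich and Low (1996)). Finally, $\omega$ is unavoidable for every deterministic test signal of unit energy, whereas a random test signal removes it when $\beta>0$.

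Several ingredients are borrowed. Galerkin inversion of a noisy matrix comes from Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008). Mixtures over random signs come from minimax testing (Ingster and Suslina (2003)). The closest lower bounds that we know are those of Shen, Gao, Witten and Han (2020) for variance functions and of Kennedy, Balakrishnan, Robins and Wasserman (2024) for treatment effects. They also place fine random perturbations inside a coarser window. Their window is set by the smoothness of the target. Ours is set by the information that one record carries about the warp hidden in the other, which is why $\omega$ does not involve $s$.

Section 2 collects the tools. Sections 3 and 4 treat the usual and the weighted balls. Section 5 deals with adaptation and Section 6 with random calibration. The technical lemmas are proved in Section 7.

## 2 Function spaces, local estimators and a lower bound device

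### 2.1 Function spaces

Fix an integer $N\ge2$ and numbers
$$K>1,\quad L>0,\quad 1\le p<\infty,\quad p\le\pi\le\infty,\quad 1\le r\le\infty,\quad 0<s<N,\quad 0\le\beta\le1.$$
Constants $c,C$ may depend on these numbers only. All results on risks are for $\underline n$ larger than such a constant.

Write $u=1/v$. Let $\mathcal V_\beta$ be the set of measurable $v$ such that
$$K^{-1}\le u\le K,\qquad \int_0^1u^2=1,\qquad |u(x)-u(y)|\le K|x-y|^\beta\quad(x\neq y).$$
For $\beta=0$ the last condition is void. These functions satisfy both the integrability condition and the Muckenhoupt condition of Chesneau (2005).

**Definition 2.1.** For $T\in\{\mathrm{Id},G\}$, put
$$\mu_N(t)=\sup_{|h|\le t}\Big\|\sum_{k=0}^N\binom Nk(-1)^kf\big(T^{-1}(T(\cdot)+kh)\big)\Big\|_{L^\pi(\{x:\ T(x)+Nh\in[0,1]\})}.$$
We write $f\in B^T_{s,\pi,r}(L)$ if $\|f\|_\infty\le L$ and $t^{-s}\mu_N(t)$ has norm at most $L$ in $L^r((0,1),dt/t)$.

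The bound on $\|f\|_\infty$ is included because an error on $v$ is multiplied by $f$. Since $K^{-2}\le T'\le K^2$, the seminorm above is equivalent to the usual Besov seminorm of $f\circ T^{-1}$.

The minimax risk in the model (1)–(2) is
$$R^T=\inf_{\hat f}\ \sup_{v\in\mathcal V_\beta}\ \sup_{f\in B^T_{s,\pi,r}(L)}\mathcal R(\hat f),\qquad \mathcal R(\hat f)=\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}.$$
In $R^G$ the ball varies with $v$.

A number $b=2^{-j}$, $j\ge0$, is called dyadic. We denote by $\mathcal D_b$ the partition of $[0,1]$ into intervals of length $b$. For an interval $J$ with left end $t_J$, set
$$\langle F\rangle_J=\Big(\frac1{|J|}\int_J|F|^p\Big)^{1/p},\qquad T_J=T-T(t_J)\ \text{ on }J.$$

**Lemma 2.1.** *Let $v\in\mathcal V_\beta$, $f\in B^T_{s,\pi,r}(L)$ and $b$ be dyadic. There are polynomials $P_I$, $I\in\mathcal D_b$, of degree less than $N$ and depending only on $f,T,b,N$, with the following properties. Let $D$ be the step function whose value on $I$ is*
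$$D_I=\sup\{|P_I'(x)|:\ \mathrm{dist}(x,T(I))\le K^2b\}.$$

*(a) $\sum_I b\,\langle f-P_I\circ T\rangle_I^p\le Cb^{sp}$.*

*(b) $\|D\|_p$ is at most $Cb^{s-1}$ if $s<1$, at most $C\ln(2/b)$ if $s=1$, and at most $C$ if $s>1$.*

*(c) Let $s>1$ and $\delta=\frac12\min(s-1,1/p)$. Then $\|D\|_\infty\le Cb^{\delta-1/p}$. Moreover, some function $f_b$ with $\|f_b\|_\infty\le L$ and Lipschitz constant at most $Cb^{\delta-1}$ satisfies $\|f-f_b\|_p\le Cb^s$.*

### 2.2 Local estimators

We shall use a fixed number $\ell$ of independent copies of the data. If $B_1,\dots,B_\ell$ are auxiliary Brownian motions with average $\bar B$, the processes $Y+\sqrt{\ell/n}\,(B_i-\bar B)$ are independent and follow (1) with $n/\ell$ in place of $n$. The same applies to $X$. Only constants are affected. By Jensen's inequality, averaging over the auxiliary motions removes the randomization without increasing the risk.

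The letters $\zeta_J,\zeta'_J$ denote nonnegative random variables that depend only on the noise increments in $J$. Their moment of any order $q$ is bounded in terms of $q,N,K,\ell$.

Let $\mathcal Z_J$ be the compact set of functions $z$ on $J$ with $z(t_J)=0$ and all difference quotients in $[K^{-2},K^2]$. We call its elements *warps*. For $z\in\mathcal Z_J$ put
$$\mathbf e=\big(1,z/|J|,\dots,(z/|J|)^{N-1}\big)^\top,\qquad \hat A=\frac1{|J|}\int_J\mathbf e\mathbf e^\top dX,\qquad \hat y=\frac1{|J|}\int_J\mathbf e\,dY.$$
The matrix $A=\mathbb E\hat A$ satisfies, by a change of variable,
$$\vartheta^\top A\vartheta\ge K^{-3}\int_0^{K^{-2}}\Big(\sum_{i<N}\vartheta_ix^i\Big)^2dx\ge\lambda_0|\vartheta|^2,\qquad\lambda_0=\lambda_0(N,K)>0.$$
Set $\hat\vartheta=\hat A^{-1}\hat y$ if the smallest eigenvalue of $\hat A$ is at least $\lambda_0/2$, and $\hat\vartheta=0$ otherwise. Given a partition $\mathcal J$ and warps $(z_J)_{J\in\mathcal J}$, the *Galerkin estimator* $\hat f$ equals $\mathbf e^\top\hat\vartheta$ on each $J$, truncated to $[-L,L]$.

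**Lemma 2.2.** *With $C$ depending only on $N$ and $K$,*
$$\langle\hat f-f\rangle_J\le C\Big(\inf_{\deg P<N}\langle f-P\circ z_J\rangle_J+\zeta_J\nu_J\Big),\qquad \nu_J=\frac{n^{-1/2}+m^{-1/2}\langle f\rangle_J}{|J|^{1/2}}.$$

Suppose that $\mathcal J$ refines $\mathcal D_b$. For $J\subset I\in\mathcal D_b$ take $P=P_I(T(t_J)+\cdot)$. Lemmas 2.1(a) and 2.2 give
$$\|\hat f-f\|_p\le C\Big(b^s+\Big\|D\sum_J\|z_J-T_J\|_\infty1_J\Big\|_p+\Big\|\sum_J\zeta_J\nu_J1_J\Big\|_p\Big). \tag{4}$$
By conditioning, (4) also applies to warps computed from an independent copy of the data. The next lemma provides such warps.

**Lemma 2.3.** *Let $v\in\mathcal V_\beta$. Suppose that on $J$ we observe $dZ=(u+\chi)\,dt+\sigma(t)\,dW$, where $\chi\in L^2(J)$ is unknown and $\sigma$ is known. Let $|\sigma|\le\bar\sigma\le\varepsilon\le1$. There is an estimator $\hat z\in\mathcal Z_J$, not using $\beta$, such that*
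$$\|\hat z-G_J\|_\infty\le 2K^2|J|^{1+2\beta}\Big(\frac{\bar\sigma^2}{\varepsilon}\Big)^{4\beta}+\zeta_J'\Big(\varepsilon+\int_J(|\chi|+\chi^2)\Big).$$

### 2.3 Test signals and a lower bound device

A *test signal* is a known bounded function $\varphi$ on $[0,1]$, possibly vector valued, with $\int_0^1|\varphi|^2\le1$. It replaces (2) by
$$dX_t=\varphi(t)u(t)\,dt+m^{-1/2}dW'_t, \tag{5}$$
with independent noises in the coordinates. Our lower bounds are proved for (5). Call $I\in\mathcal D_b$ *good* if $\int_I|\varphi|^2\le2b$. At least half of the intervals are good.

**Lemma 2.4.** *Take a family of pairs $(f,u)$ indexed by signs $\theta_I$ and finite sign vectors $\xi_I$, $I\in\mathcal D_b$, whose restriction to $I$ depends only on $(\theta_I,\xi_I)$. Assume the following on each good $I$.*

*(i) The normalized drift has the form*
$$\big(\sqrt n\,fu,\ \sqrt m\,\varphi u\big)=\bar S^{\theta_I}+\sum_i\xi_{I,i}\,S_i^{\theta_I},$$
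*where, for each $\theta$, the functions $S_i^\theta$ have disjoint supports.*

*(ii) $\|\bar S^+-\bar S^-\|_{L^2(I)}\le1/4$ and $\sum_i\|S^\pm_i\|_{L^2(I)}^4\le1/4$.*

*(iii) Any two members with opposite $\theta_I$ satisfy $\langle f-\tilde f\rangle_I\ge\Delta$.*

*Then, for every estimator, the average of $\mathbb E\|\hat f-f\|_p^p$ over the family is at least $(\Delta/2)^p/10$.*

We fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\psi(1-x)=-\psi(x)$. We write $\psi_J(t)=\psi((t-t_J)/|J|)$. A sum $a\sum_{I\in\mathcal D_b}\pm\psi_I$ has $N$-th modulus of smoothness at most $Ca\min(1,(t/b)^N)$. Its Besov seminorm is therefore at most $Cab^{-s}$. Its $\beta$-Hölder constant is at most $Cab^{-\beta}$.

## 3 Minimax study over usual Besov balls

**Theorem 3.1.** *For all parameters as in Section 2.1, $R^{\mathrm{Id}}\asymp\rho$.*

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

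#### 3.1.1 Upper bound

Suppose that $\beta\le s$. Use the Galerkin estimator on $\mathcal D_b$, with $z_I(t)=t-t_I$ and $b\asymp\underline n^{-1/(1+2s)}$. The middle term of (4) vanishes, so
$$\mathcal R(\hat f)\le C\big(b^s+(\underline nb)^{-1/2}\big)\le C\underline n^{-\alpha(s)}\le C\rho.$$

Suppose that $s<\beta$, so that $s<1$. The following argument works for both choices of $T$. By Lemma 2.1, $f$ lies within $C(b^s+b\|D\|_p)\le Cb^s$ in $L^p$ of a step function on $\mathcal D_b$. The same is then true of $F=fu$.

The histogram $\hat F=\sum_Ib^{-1}(\int_IdY)1_I$, with $b\asymp n^{-1/(1+2s)}$, thus estimates $F$ with risk at most $Cn^{-\alpha(s)}$. Likewise a histogram $\hat u$ of $X$, truncated to $[K^{-1},K]$, estimates $u$ with risk at most $Cm^{-\alpha(\beta)}$. We conclude with
$$|\hat F/\hat u-f|\le K\big(|\hat F-F|+L|\hat u-u|\big).\qquad\square$$

#### 3.1.2 Lower bound

**Theorem 3.2.** *For $T\in\{\mathrm{Id},G\}$ and every test signal, the minimax risk in the model (1), (5) is at least $c\rho$.*

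*Proof.* We apply Lemma 2.4 without the signs $\xi$. Below, $\eta>0$ is a small constant, and the constants $C$ do not depend on it.

First take $u=1$ and $f=\eta b^s\sum_I\theta_I\psi_I$, with $b\asymp n^{-1/(1+2s)}$. Here $G=\mathrm{Id}$, the squared distance in (ii) is at most $C\eta^2$, and $\Delta\asymp\eta b^s$. This gives the term $n^{-\alpha(s)}$.

Next let $\gamma=\max(s,\beta)$, $b\asymp m^{-1/(1+2\gamma)}$, $a=\eta b^\gamma$ and $\Lambda=1+a\sum_I\theta_I\psi_I$. We take $f=Lv/2$, so that the drift of $Y$ is constant. We choose $v$ as follows.

- If $T=\mathrm{Id}$, put $v=\varkappa\Lambda$ with $\varkappa^2=\int_0^1\Lambda^{-2}$.
- If $T=G$, put $\varkappa^{-2}=\int_0^1\Lambda^2$, $G^{-1}(x)=\varkappa^2\int_0^x\Lambda^2$ and $v=\varkappa\Lambda\circ G$. Then $G'=v^{-2}$, the map $G$ sends each $I$ onto itself, and $|G(t)-t|\le Cab$.

In both cases $\varkappa=1+O(a)$ does not depend on $\theta$, by the symmetry of $\psi$. The restriction of $v$ to $I$ depends only on $\theta_I$, and $f\circ T^{-1}=L\varkappa\Lambda/2$. For small $\eta$ we thus have $v\in\mathcal V_\beta$ and $f\in B^T_{s,\pi,r}(L)$.

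Reversing $\theta_I$ changes $v$ on $I$ by $\pm2\varkappa a(\psi_I+O(a))$. Hence $\Delta\ge ca$. On a good $I$, the squared distance in (ii) is at most $Cmba^2\le C\eta^2$. This gives the term $m^{-\alpha(\gamma)}$. $\square$

Over the usual balls, $m=n$ is therefore enough to do as well as with known $v$, even if $v$ has no regularity.

**Question 3.1.** Is this still true over the weighted balls, whose definition involves the unknown $v$?

## 4 Minimax study over weighted Besov balls

**Theorem 4.1.** *Let the parameters be as in Section 2.1, with $(s,\beta)\ne(1,0)$. Then*
$$R^G\asymp n^{-\alpha(s)}+m^{-\alpha(\max(s,\beta))}+\big(\underline n^{\,1+2\beta}\,\overline n^{\,4\beta}\big)^{-\frac1{3+8\beta}}.$$

### 4.1 Proof of Theorem 4.1: upper bound and lower bound

Put $\varepsilon_b=(\underline nb)^{-1/2}$. Both halves of the proof use the identity
$$b^{1+2\beta}(\overline n\varepsilon_b)^{-4\beta}=\varepsilon_b\,(\omega/\varepsilon_b)^{3+8\beta}, \tag{6}$$
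which follows from (3). Note also that $\omega\le\underline n^{-(1+6\beta)/(3+8\beta)}\le\underline n^{-1/3}$.

#### 4.1.1 Upper bound

**Theorem 4.2.** *If $(s,\beta)\neq(1,0)$, then $R^G\le C(\rho+\omega)$.*

*Proof.* **Case 1: $s\le1$.** The subcase $s<\beta$ was treated in Section 3.1.1. Otherwise, use the Galerkin estimator on $\mathcal D_b$ with $z_I(t)=t-t_I$.

On $I$, the chord of $G$ is within $Cb^{1+\beta}$ of $G$. Composing $P_I$ with this chord gives a polynomial in $t$, so
$$\inf_P\langle f-P\circ z_I\rangle_I\le\langle f-P_I\circ G\rangle_I+CD_Ib^{1+\beta}.$$
Since $(s,\beta)\ne(1,0)$, Lemma 2.1(b) gives $b^{1+\beta}\|D\|_p\le Cb^s$. By Lemma 2.2,
$$\|\hat f-f\|_p\le Cb^s+C\varepsilon_b\Big(\sum_Ib\,\zeta_I^p\Big)^{1/p}. \tag{7}$$
The choice $b\asymp\underline n^{-1/(1+2s)}$ gives a risk of at most $C\rho$.

From now on $s>1$, so that $\rho\asymp\underline n^{-\alpha(s)}$. We may assume $\beta\le1/4$, because the classes $\mathcal V_\beta$ decrease with $\beta$ and $\omega\le\underline n^{-1/2}\le\rho$ at $\beta=1/4$. Let $b$ be the largest dyadic number with $\varepsilon_b\ge\max(\underline n^{-\alpha(s)},\omega)$, and write $\varepsilon=\varepsilon_b$. Then $\varepsilon\asymp\rho+\omega$ and, using (6),
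$$b\le\underline n^{-\frac1{1+2s}},\qquad b^s\le\varepsilon\le2\underline n^{-1/3},\qquad b^{1+2\beta}(\overline n\varepsilon)^{-4\beta}\le\varepsilon. \tag{8}$$

**Case 2: $s>1$ and $m\ge n$.** On each $I\in\mathcal D_b$, apply Lemma 2.3 to a first copy of $X$, with $\chi=0$ and $\bar\sigma^2=2/m$. By (8),
$$\|\hat z_I-G_I\|_\infty\le(C+\zeta_I')\,\varepsilon. \tag{9}$$
Form the Galerkin estimator from these warps, from $Y$ and from the second copy of $X$. Since $\|D\|_p\le C$ and $\nu_I\le C\varepsilon$, inequality (4) gives $\mathcal R(\hat f)\le C\varepsilon$.

**Case 3: $s>1$ and $m<n$.** The fine structure of $u$ is now best seen in $Y$, except near the zeros of $f$. We divide $Y$ by a preliminary estimate of $f$ and shorten the intervals where that estimate is small.

Put $\kappa=\min\big(\frac1{12},\frac{\delta}{1+2s}\big)$. We claim that, from any fixed $f_0\in L^p$ and two fresh copies of the data, one can build $f_1$ with
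$$\mathcal R(f_1)\le C\big(\varepsilon+m^{-\kappa}\|f_0-f\|_p\big). \tag{10}$$
Starting from $f_0=0$ and applying (10) conditionally $\lceil1/\kappa\rceil$ times then gives a risk of at most $C(\varepsilon+m^{-1})\le C\varepsilon$. It remains to prove (10).

*Smoothing $f_0$.* The functions bounded by $L$ with Lipschitz constant at most $L/(4b)$ form a compact set. For large $m$, this set contains the function $f_b$ of Lemma 2.1(c). Let $\bar f$ be a measurably chosen element nearest to $f_0$ in $L^p$. Then
$$\|\bar f-f\|_p\le2\|f_0-f\|_p+C\varepsilon. \tag{11}$$

*The partition.* For a dyadic interval $J$ put
$$d_0=\max\big(\sqrt{m/n},\,m^{-1/4}\big),\qquad d_J=\max\big(d_0,\ L^{-1}\sup_J|\bar f|\big)\le1.$$
Let $\mathcal J$ consist of the maximal dyadic intervals with $|J|\le bd_J^2$. This is a finite partition that refines $\mathcal D_b$. The parent of $J\in\mathcal J$ violates the inequality, so
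$$bd_J^2/2<|J|\le bd_J^2 .$$
The oscillation of $\bar f$ on $J$ is at most $Ld_J^2/4\le Ld_J/4$.

*The warps.* We use the first copy of the data and distinguish three kinds of intervals.

- If $d_J>d_0$, then $|\bar f|\ge3Ld_J/4$ on $J$. Apply Lemma 2.3 to $dZ=dY/\bar f$. Here $\bar\sigma\asymp n^{-1/2}/d_J$ and $\chi=u(f-\bar f)/\bar f$. Since $|f-\bar f|\le2L$,
$$\int_J(|\chi|+\chi^2)\le Cd_J^{-2}\int_J|f-\bar f|\le Cb\,\langle f-\bar f\rangle_J.$$
- If $d_J=d_0=\sqrt{m/n}$, apply Lemma 2.3 to $Z=X$. Here $\chi=0$, and again $\bar\sigma\asymp n^{-1/2}/d_J$.
- Otherwise $d_J=m^{-1/4}$. Take $z_J(t)=t-t_J$, which gives $\|z_J-G_J\|_\infty\le K^2|J|\le K^2m^{-1/2}\le C\varepsilon$.

For the first two kinds, $\bar\sigma\le Cm^{-1/2}=C\varepsilon\sqrt b\le\varepsilon$, as the lemma requires. Moreover, by (8),
$$|J|^{1+2\beta}(\bar\sigma^2/\varepsilon)^{4\beta}\le C\,d_J^{2-4\beta}\,b^{1+2\beta}(n\varepsilon)^{-4\beta}\le C\varepsilon.$$
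For all three kinds we therefore have
$$\|z_J-G_J\|_\infty\le C(1+\zeta_J')\big(\varepsilon+b\,\langle f-\bar f\rangle_J\big).$$

*The estimator.* Let $f_1$ be the Galerkin estimator built from these warps and the second copy of the data. We have $\langle f\rangle_J\le Ld_J+\langle f-\bar f\rangle_J$ and $\varepsilon/d_J\le2m^{-1/12}$. Hence
$$\nu_J\le C\frac{\varepsilon}{d_J}\Big(\sqrt{m/n}+d_J+\langle f-\bar f\rangle_J\Big)\le C\big(\varepsilon+m^{-1/12}\langle f-\bar f\rangle_J\big).$$
Inserting the last two bounds in (4) yields
$$\mathcal R(f_1)\le C(1+\|D\|_p)\,\varepsilon+C\big(b\|D\|_\infty+m^{-1/12}\big)\|f-\bar f\|_p.$$
By Lemma 2.1, $\|D\|_p\le C$ and $b\|D\|_\infty\le Cb^\delta\le Cm^{-\kappa}$. With (11), this proves (10). $\square$

#### 4.1.2 Lower bound

**Theorem 4.3.** *For every test signal, the minimax risk over the weighted balls in the model (1), (5) is at least $c(\rho+\omega)$.*

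*Proof.* By Theorem 3.2 and the inequality $\rho\ge\underline n^{-1/2}$, it suffices to obtain the bound $c\omega$ when $\omega\ge\underline n^{-1/2}$. Again $\eta$ is a small constant, and the constants $c,C$ below do not depend on it.

*The scales.* Choose a dyadic $b$ with $\varepsilon_b\asymp\omega$, and a multiple $k$ of $4$ with $k\asymp(\overline n\omega)^2$. Put $h=b/k$ and $a=\eta h^\beta$. By (6),
$$a^2b\asymp\eta^2\omega,\qquad \underline n\,b\,(a^2b)^2\le C\eta^4,\qquad k\,(\overline n\,a^2h)^2\le C\eta^4. \tag{12}$$
Since $k\ge c\overline n$, we also have $(ka)^2\ge c\eta^2k^2\omega\to\infty$. Hence $ah=o(a^2b)$ as $\underline n\to\infty$.

*The perturbations.* Cut each $I\in\mathcal D_b$ into $k$ intervals $Q$ of length $h$. Among those in the left half of $I$, let $\mathcal Q_I^+$ consist of the $k/4$ with the smallest values of $\int_Q|\varphi|^2$. Define $\mathcal Q_I^-$ in the same way in the right half. If $I$ is good, all these intervals satisfy $\int_Q|\varphi|^2\le8h$. Put
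$$U=\varkappa\Big(1+a\sum_I\sum_{Q\in\mathcal Q_I^{\theta_I}}\xi_Q\psi_Q\Big),\qquad\varkappa^{-2}=1+\frac{a^2\|\psi\|_2^2}4,\qquad\Gamma(t)=\int_0^tU^2.$$
As $\int\psi=0$, we have $\int_IU^2=b$, so $\Gamma$ fixes the ends of each $I$. On $I$, with $\theta=\theta_I$,
$$\Gamma(t)=\Gamma^{\theta}(t)+2\varkappa^2a\sum_{Q\in\mathcal Q_I^\theta}\xi_Q\int_0^t\psi_Q,\qquad \Gamma^\theta(t)=t_I+\varkappa^2\int_{t_I}^t\Big(1+a^2\sum_{Q\in\mathcal Q_I^\theta}\psi_Q^2\Big).$$
The term carrying $\xi_Q$ is supported in $Q$ and is $O(ah)$.

The function $\Gamma^+-\Gamma^-$ is $a^2$-Lipschitz and equals $\varkappa^2a^2b\|\psi\|_2^2/4$ at the midpoint of $I$. Therefore, for large $\underline n$,
$$|\Gamma(t)-t|\le Ca^2b,\qquad \langle\Gamma-\tilde\Gamma\rangle_I\ge ca^2b \tag{13}$$
whenever $\Gamma$ and $\tilde\Gamma$ have opposite $\theta_I$.

*The pairs $(f,u)$.* We always take $f=\frac L2(1+\eta G)$. This function is affine in $G$, so it belongs to $B^G_{s,\pi,r}(L)$. We define $G$ so that the more precise record sees only $U$.

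- If $m\ge n$, take $u=U$ and $G=\Gamma$.
- If $m<n$, define $G$ by $(1+\eta G)^3=1+3\eta'\Gamma$, where $3\eta'=(1+\eta)^3-1$. Then $G(1)=1$, and differentiation gives
$$u=\sqrt{G'}=\sqrt{\eta'/\eta}\;U\,(1+3\eta'\Gamma)^{-1/3},\qquad fu=\tfrac L2\sqrt{\eta'/\eta}\;U.$$

In both cases $u=1+O(\eta)$, with $\beta$-Hölder constant $O(\eta)$. So $v\in\mathcal V_\beta$ for small $\eta$.

Of the two functions $u$ and $fu$, the one recorded with precision $\overline n$ is a bounded constant times $U$. The other has the form $U\,\Xi(\Gamma)$, for a fixed function $\Xi$ with $|\Xi|+|\Xi'|\le C$. Finally, $f$ is a fixed function of $\Gamma$ whose derivative is at least $c\eta$.

*The conditions of Lemma 2.4.* On an active interval $Q$, the drifts depend only on $\theta_I$ and $\xi_Q$. On the rest of $I$ they depend only on $\theta_I$. Every function of a single sign is affine in that sign. Hence (i) holds, and $\bar S^\theta$ is the average over $\xi$.

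For both values of $\theta_I$, the average of $U$ is $\varkappa$. By (13), the average of $U\,\Xi(\Gamma)$ is $\varkappa\,\Xi(t)+O(a^2b)$. The more precise record thus contributes nothing to $\bar S^+-\bar S^-$, and on a good $I$,
$$\|\bar S^+-\bar S^-\|_{L^2(I)}^2\le C\underline n\,b\,(a^2b)^2.$$
Reversing $\xi_Q$ changes $u$ and $fu$ by $O(a)$ on $Q$, so $\|S_Q^\pm\|_2^2\le C\overline na^2h$. By (12), condition (ii) holds for small $\eta$.

By (12) and (13), condition (iii) holds with $\Delta=c\eta^3\omega$. Lemma 2.4 completes the proof. $\square$

Theorems 4.2 and 4.3 together give Theorem 4.1.

### 4.2 Consequences and examples

**Corollary 4.1.** *Let $s>1$.*

*(a) If $m=n$ and $\beta<1/4$, then*
$$R^G\asymp n^{-\alpha(\min(s,s^*))},\qquad s^*=\frac{1+6\beta}{1-4\beta}.$$
*If $m=n$ and $\beta\ge1/4$, then $R^G\asymp n^{-\alpha(s)}$.*

*(b) If $\beta>0$, then $R^G=O(n^{-\alpha(s)})$ holds exactly when $m$ is at least of order $n^{\max(1,\,x)}$, where*
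$$x=\frac{s-1+2\beta(2s-1)}{4\beta(1+2s)}.$$

*(c) If $\beta=0$, then $R^G\asymp n^{-1/3}$ for every finite $m\ge n$.*

*Proof.* Compare the terms in Theorem 4.1, noting that $\alpha(s^*)=(1+6\beta)/(3+8\beta)$. $\square$

**Example 4.1.** Take $s=3$ and $\beta=1/16$. With known $v$ the rate is $n^{-3/7}$. With $m=n$ it is $n^{-11/28}$. Recovering $n^{-3/7}$ requires $m$ of order $n^{3/2}$.

**Remark 4.1.** For $0<\beta<1/4$, the exponent $(1+6\beta)/(3+8\beta)$ is strictly larger than the exponents suggested by two shortcuts. Estimating $G$ once and treating it as exact suggests $4\beta/(1+4\beta)$. Ignoring the warp, and using only the smoothness $1+\beta$ that $f$ inherits from $G$, suggests $\alpha(1+\beta)$. Our estimator needs $G$ only through its increments on short intervals.

**Remark 4.2.** At $(s,\beta)=(1,0)$ the lower bound holds, but our upper bound loses a logarithm through Lemma 2.1(b). We do not determine the exact rate there.

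## 5 Adaptive procedure with estimated warps

Let $m\ge n$, so that $\varepsilon_b=(nb)^{-1/2}$. Once $b$ is chosen, the estimator of Case 2 uses neither $s$ nor $\beta$. Adapting to both parameters thus reduces to selecting one number, which we do by the method of Lepski (1991).

Let $\mathcal B$ be the set of dyadic numbers in $[n^{-1},n^{-1/(1+2N)}]$. For $b\in\mathcal B$, let $\hat f_b$ be the Galerkin estimator on $\mathcal D_b$. Its warps are $z_I(t)=t-t_I$ if $b\le n^{-1/3}$. Otherwise they are those of Case 2, with $\varepsilon=\varepsilon_b$. Put
$$\hat b=\max\big\{b\in\mathcal B:\ \|\hat f_b-\hat f_{b'}\|_p\le\tau\varepsilon_{b'}\ \text{ for all }b'\in\mathcal B,\ b'\le b\big\}.$$

**Theorem 5.1.** *Fix $s_0\in(1,N)$, and let $\tau$ be a large enough constant depending only on $p,N,K,L,s_0$. Let $m\ge n$. For all $s\in(0,1]\cup[s_0,N)$ and $\beta\in[0,1]$ with $(s,\beta)\ne(1,0)$, and for all $\pi\ge p$ and $r\ge1$,*
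$$\sup_{v\in\mathcal V_\beta}\ \sup_{f\in B^G_{s,\pi,r}(L)}\mathcal R(\hat f_{\hat b})\le C(\rho+\omega),$$
*where $C$ may also depend on $\tau$ and $s_0$.*

*Proof.* Here $C_0,C_0'$ denote constants depending only on $p,N,K,L,s_0$.

Let $s\ge s_0$. The ball is contained in $B^G_{s_0,p,\infty}(C_0)$, and the polynomials of Lemma 2.1 do not depend on $s$. Thus $\|D\|_p\le C_0$ and $bD_I^p\le C_0b^{p\delta}$, with $\delta=\frac12\min(s_0-1,1/p)$.

Let $b\in\mathcal B$ satisfy $\varepsilon_b\ge\omega$. If $b>n^{-1/3}$, then (6) and Lemma 2.3 give (9), with $\varepsilon=\varepsilon_b$ and a constant $C_0$. If $b\le n^{-1/3}$, the same bound holds because $\|z_I-G_I\|_\infty\le K^2b\le K^2\varepsilon_b$. So (4) gives
$$\|\hat f_b-f\|_p\le C_1b^s+C_0\varepsilon_b\Big[1+\Big(\sum_Ib\,\zeta_I^p\Big)^{1/p}+\Big(\sum_IbD_I^p\,(\zeta_I')^p\Big)^{1/p}\Big], \tag{14}$$
where $C_1\ge1$ may depend on all the parameters. For $s\le1$ and $b\le n^{-1/3}$, inequality (7) gives (14) without its last sum.

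Let $b^*$ be the largest dyadic number with $\max(C_1b^s,\omega)\le\varepsilon_b$. For large $n$ we have $b^*\in\mathcal B$ and $\varepsilon_{b^*}\asymp\rho+\omega$. If $s\le1$, then $b^*\le n^{-1/3}$. Hence (14) applies to every $b\le b^*$ in $\mathcal B$.

Each sum in (14) has the form $\sum_Ia_IV_I$. The $V_I$ are independent with bounded moments, $\sum_I a_I\le C_0$, and $\max_I a_I\le C_0b^{p\delta}$. For $q\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\Big|\sum_Ia_I(V_I-\mathbb EV_I)\Big|^q\le C_q\Big(\sum_Ia_I^2\Big)^{q/2}\le C_q'\,n^{-\frac{qp\delta}{2(1+2N)}}.$$
Take $q$ large and use a union bound over $\mathcal B$. Outside an event of probability $O(n^{-p})$, we obtain $\|\hat f_b-f\|_p\le C_0'\varepsilon_b$ for all $b\le b^*$.

If $\tau\ge2C_0'$, this forces $\hat b\ge b^*$, and then $\|\hat f_{\hat b}-f\|_p\le(\tau+C_0')\varepsilon_{b^*}$. On the exceptional event the loss is at most $2L$. $\square$

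## 6 Calibration with a random test signal

The perturbations of Theorem 4.3 are placed where $\varphi$ is weak, so their construction requires knowing $\varphi$. Suppose instead that the statistician draws $\varphi$ at random, independently of the noise, and that the risk is averaged over this draw.

A random comb turns (5) into a regression with random design. Integrated squares can be easier to estimate in regression than in white noise; we take this idea from Efromovich and Samarov (1996).

**Theorem 6.1.** *Let the parameters be as in Section 2.1, with $\beta>0$. There is a random test signal, whose law depends only on $m$, for which the minimax risk over the weighted balls is at most $C\rho$. For every random test signal it is at least $c\rho$.*

*Proof.* The families in the proof of Theorem 3.2 do not depend on $\varphi$, and Lemma 2.4 bounds their average risk. The lower bound follows by conditioning on $\varphi$.

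For the upper bound, let $M$ be the power of two in $[m,2m)$. Cut each interval $E_i\in\mathcal D_{1/M}$ into $2^M$ pieces of length $h=2^{-M}/M$. Choose one piece $Q_i$ uniformly, independently for each $i$. Take
$$\varphi=\frac1{\sqrt2}\Big(1,\ 2^{M/2}\sum_i1_{Q_i}\Big),\qquad\text{so that}\quad\int_0^1|\varphi|^2=1.$$
The first coordinate gives (2) with $m/2$ in place of $m$. By Case 1 of Theorem 4.2, this suffices if $s\le1$.

Let $s>1$. Integrating the second coordinate over $Q_i$ and rescaling, we obtain independent variables
$$V_i=\frac1h\int_{Q_i}u+e_i,\qquad e_i\sim\mathcal N(0,\varsigma^2),\qquad\varsigma^2=\frac{2M}m\le4,$$
with $e_i$ independent of $Q_i$. Their moments are bounded, and
$$\mathbb E(V_i^2-\varsigma^2)=M\int_{E_i}u^2+O(h^{2\beta}).$$

Take $b\asymp\underline n^{-1/(1+2s)}$. For $I\in\mathcal D_b$ and $t\in I$, put
$$\tilde z_I(t)=M^{-1}\sum_{E_i\subset[t_I,t]}(V_i^2-\varsigma^2).$$
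The inequalities of Doob and Marcinkiewicz–Zygmund give
$$\big(\mathbb E\|\tilde z_I-G_I\|_\infty^p\big)^{1/p}\le C\big(\sqrt{b/M}+M^{-1}+h^{2\beta}\big)\le Cm^{-1/2},$$
where the last step uses $\beta>0$. Replacing $\tilde z_I$ by a nearest element of $\mathcal Z_I$ at most doubles this error.

Form the Galerkin estimator from these warps, from $Y$ and from the first coordinate of the calibration. By (4), its risk is at most $C\underline n^{-\alpha(s)}\le C\rho$. $\square$

For $m=n$, $s>1$ and $0<\beta<1/4$, the rates are as follows. The first row is due to Chesneau (2005).

| Information on $v$ | Usual balls | Weighted balls |
|---|---|---|
| $v$ known | $n^{-\frac s{1+2s}}$ | $n^{-\frac s{1+2s}}$ |
| Best deterministic test signal | $n^{-\frac s{1+2s}}$ | $n^{-\frac s{1+2s}}+n^{-\frac{1+6\beta}{3+8\beta}}$ |
| Best random test signal | $n^{-\frac s{1+2s}}$ | $n^{-\frac s{1+2s}}$ |

## 7 Appendix: proofs of the technical lemmas

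**Proof of Lemma 2.1.** Since $\pi\ge p$, the function $g=f\circ T^{-1}$ lies in a usual ball $B_{s,p,\infty}(C)$. Expand it in a wavelet basis of $[0,1]$ of class $C^N$ with at least $N$ vanishing moments (Cohen, Daubechies and Vial (1993)). Its coefficients at level $i$ have $\ell^p$ norm at most $C2^{-i(s+1/2-1/p)}$; see Giné and Nickl (2016, Section 4.3).

Let $g_i$ be the contribution of level $i$, with the scaling part counted as $g_0$. Since the supports at each level have bounded overlap,
$$\|g_i^{(l)}\|_p\le C2^{i(l-s)},\qquad\|g_i^{(l)}\|_\infty\le C2^{i(l-s+1/p)},\qquad0\le l\le N.$$
For $\tilde g=\sum_{2^i\le1/b}g_i$ we obtain
$$\|g-\tilde g\|_p+b^N\|\tilde g^{(N)}\|_p\le Cb^s,\qquad\|\tilde g'\|_p\le C\sum_{2^i\le1/b}2^{i(1-s)}.$$
If $s>1$, we also obtain $\|\tilde g'\|_\infty\le Cb^{\delta-1/p}$.

Let $P_I$ be the Taylor polynomial of $\tilde g$ of degree $N-1$ at $T(t_I)$. The integral form of the remainder gives
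$$\|(\tilde g-P_I)^{(l)}\|_{L^p(T(I))}\le Cb^{N-l}\|\tilde g^{(N)}\|_{L^p(T(I))},\qquad l=0,1.$$
The case $l=0$ and a change of variable prove (a).

Since $|T(I)|\asymp b$, the equivalence of norms on polynomials and the case $l=1$ give
$$b^{1/p}D_I\le C\|P_I'\|_{L^p(T(I))}\le C\big(\|\tilde g'\|_{L^p(T(I))}+b^{N-1}\|\tilde g^{(N)}\|_{L^p(T(I))}\big).$$
Summing $p$-th powers proves (b). If $s>1$, the right side is at most $C(b^\delta+b^{s-1})\le Cb^\delta$, which bounds $\|D\|_\infty$. For $f_b$, take $\tilde g\circ T$ truncated to $[-L,L]$. $\square$

**Proof of Lemma 2.2.** Put $y=\mathbb E\hat y$ and $\vartheta=A^{-1}y$. The entries of $\mathbf e$ are bounded, so $|\vartheta|\le C\langle f\rangle_J$. The linear map $f\mapsto\mathbf e^\top\vartheta$ is therefore bounded for $\langle\cdot\rangle_J$. It fixes every $P\circ z_J$ with $\deg P<N$. Hence
$$\langle f-\mathbf e^\top\vartheta\rangle_J\le C\inf_P\langle f-P\circ z_J\rangle_J.$$

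If the smallest eigenvalue of $\hat A$ is at least $\lambda_0/2$, then
$$\hat\vartheta-\vartheta=\hat A^{-1}\big(\hat y-y-(\hat A-A)\vartheta\big).$$
Otherwise $\hat\vartheta=0$ and $\|\hat A-A\|>\lambda_0/2$. In both cases
$$|\hat\vartheta-\vartheta|\le\frac2{\lambda_0}\big(|\hat y-y|+\|\hat A-A\|\,|\vartheta|\big).$$
Take $\zeta_J=\sqrt{n|J|}\,|\hat y-y|+\sqrt{m|J|}\,\|\hat A-A\|$. This is a sum of norms of centred Gaussian arrays of fixed size with bounded variances. Truncation to $[-L,L]$ can only reduce the error. $\square$

**Proof of Lemma 2.3.** Cut $J$ into $k=\lceil\varepsilon^2/\bar\sigma^4\rceil$ intervals $Q_i$ of length $h$. Then
$$h\le|J|\bar\sigma^4/\varepsilon^2\le\varepsilon,\qquad\bar\sigma^2\sqrt k\le2\varepsilon.$$
Let $u_i$ and $\chi_i$ be the averages of $u$ and $\chi$ on $Q_i$. Then
$$Z_i=\int_{Q_i}dZ=h(u_i+\chi_i)+e_i,$$
where the $e_i\sim\mathcal N(0,\sigma_i^2)$ are independent and $\sigma_i^2\le\bar\sigma^2h$ is known. Put
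$$\tilde z(t)=\frac1h\sum_{Q_i\subset[t_J,t]}(Z_i^2-\sigma_i^2).$$

The mean of the $i$-th term is $h(u_i+\chi_i)^2$, and
$$0\le\int_{Q_i}u^2-hu_i^2=\int_{Q_i}(u-u_i)^2\le K^2h^{1+2\beta},\qquad h\big|(u_i+\chi_i)^2-u_i^2\big|\le\int_{Q_i}(2K|\chi|+\chi^2).$$
Allowing for the last incomplete interval, we get
$$\|\mathbb E\tilde z-G_J\|_\infty\le K^2|J|h^{2\beta}+K^2h+\int_J(2K|\chi|+\chi^2).$$

The centred part of $\tilde z$ is a partial sum of the independent variables $2(u_i+\chi_i)e_i+(e_i^2-\sigma_i^2)/h$. For $q\ge2$, the inequalities of Doob and Marcinkiewicz–Zygmund bound the $L^q$ norm of its supremum by
$$C_q\big(\bar\sigma\|u+\chi\|_{L^2(J)}+\bar\sigma^2\sqrt k\big)\le C_q'\Big(\varepsilon+\int_J\chi^2\Big).$$
Here we used $\bar\sigma\|\chi\|_2\le\bar\sigma^2+\|\chi\|_2^2$.

Finally, let $\hat z$ be a measurably chosen element of $\mathcal Z_J$ nearest to $\tilde z$ in the supremum norm. Since $G_J\in\mathcal Z_J$, we have $\|\hat z-G_J\|_\infty\le2\|\tilde z-G_J\|_\infty$. $\square$

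**Proof of Lemma 2.4.** Take all signs independent and uniform, and fix a good $I$. Let $\mathbb P^\pm$ be the law of the observed increments on $I$ given $\theta_I=\pm1$. Let $\mathbb Q^\pm$ be the Gaussian law with normalized drift $\bar S^\pm$.

By the Cameron–Martin formula and the disjointness of the supports,
$$1+\chi^2(\mathbb P^\pm,\mathbb Q^\pm)=\prod_i\cosh\big(\|S_i^\pm\|_2^2\big)\le\exp\Big(\frac12\sum_i\|S_i^\pm\|_2^4\Big)\le e^{1/8}.$$
So $\mathbb P^\pm$ and $\mathbb Q^\pm$ are within $1/5$ in total variation. The laws $\mathbb Q^+$ and $\mathbb Q^-$ are within $\|\bar S^+-\bar S^-\|_2/2\le1/8$. Hence $\mathbb P^+$ and $\mathbb P^-$ are within $3/5$.

The increments outside $I$ are independent of $\theta_I$ and of the increments in $I$. Every guess of $\theta_I$ is therefore wrong with probability at least $1/5$. Guess the sign of a member of the family nearest to $\hat f$ on $I$. By (iii), a wrong guess implies $\int_I|\hat f-f|^p\ge b(\Delta/2)^p$. Summing over the good intervals, of which there are at least $1/(2b)$, gives the result. $\square$
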